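\documentclass[peerreview]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inC}{\mathsf{C}}
\newcommand{\inE}{\mathsf{E}}
\newcommand{\inCnc}{\mathsf{C}_{\text{n-c}}}
\newcommand{\Cc}{\mathbb{C}_{\text{caus}}}
\newcommand{\Ec}{\mathbb{E}_{\text{caus}}}
\newcommand{\Cnc}{\mathbb{C}_{\text{n-c}}}
\newcommand{\Enc}{\mathbb{E}_{\text{n-c}}}
\newcommand{\kb}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\diag}{diag}

\title{The Entanglement Needed to Achieve the Capacity of\\
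Almost Every Quantum Channel with Causal Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study entanglement-assisted communication over a finite-dimensional quantum
channel with causal channel side information (CSI) at the encoder. Pereg
determined the capacity for classical CSI and unlimited entanglement. We allow
quantum CSI and encoders with quantum memory, and ask how much entanglement the
capacity requires. For every channel that replaces its output by a fixed state
with some positive probability, and hence for almost every channel, we give a
single-letter formula for the least entanglement rate that achieves capacity.
This rate can be infinite. For an explicit family of channels with a two-qubit
input, four states and a real parameter $\alpha$, the capacity does not depend
on $\alpha$, whereas the least entanglement rate is $\log(2t)$ if $\alpha$ is
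rational with denominator $t$, and infinite if $\alpha$ is irrational. It is
also infinite for a certain classical channel. In these examples, non-causal CSI
saves no entanglement. The noise assumption cannot be dropped: the formula fails
for some deterministic channels, over which entanglement can be reused.
\end{abstract}

\begin{IEEEkeywords}
Quantum Shannon theory, causal side information, limited entanglement,
approximate quantum Markov chains.
\end{IEEEkeywords}

\section{Introduction}

A transmitter that observes the state of a channel can adapt its input to that
state. Shannon \cite{Shannon} found the capacity of a classical channel whose
state is observed causally, and Gel'fand and Pinsker \cite{GP} found the
capacity when the whole state sequence is known in advance. Both formulas
involve an auxiliary variable of bounded cardinality, and neither coding scheme
needs a resource shared between the two ends.

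Over a quantum channel, shared entanglement can increase the capacity. Bennett,
Shor, Smolin and Thapliyal \cite{BSST} determined the entanglement-assisted
capacity of a channel without a state. Their theorem is phrased for unlimited
entanglement, but $\log\dim A$ ebits per use of an input system $A$ always
suffice. Shor \cite{Shor} described what is achievable with less.

Dupuis \cite{Dupuis} determined the entanglement-assisted capacity with
non-causal channel side information (CSI), and Anshu, Jain and Warsi \cite{AJW}
studied the one-shot problem. Pereg \cite{Pereg} determined the capacity with
causal classical CSI. More recently, Yao and Jafar showed that with causal CSI,
entanglement increases the capacity even of some classical channels \cite{YJ1},
and they treated non-signaling assistance in \cite{YJ2}. The formulas of Dupuis
and Pereg involve an auxiliary quantum system with no dimension bound, a
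difficulty pointed out in \cite{Dupuis,YJ1}. The entanglement consumed by the
codes grows with the entropy of that system. These theorems therefore leave open
how much entanglement is needed, and whether any finite rate is enough.

In this paper we strengthen the causal capacity theorem of \cite{Pereg} to a
characterization of both the capacity and its entanglement cost. The capacity is
the supremum of $I(XK;B)$, where $B$ is the channel output, $X$ is a classical
auxiliary, $K$ is a quantum auxiliary, and $XK$ is independent of the channel
state. Suppose that the channel replaces its output by a fixed state with some
positive probability, as almost every channel does. We prove that $E$ ebits per
use achieve the capacity \emph{if and only if} the constraint $H(K|X)\le E$
leaves this supremum unchanged. The result holds for quantum CSI and for
arbitrary causal encoders with quantum memory.

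We then evaluate the formula. For an explicit channel with a two-qubit input and
four states, and also for a classical channel, no finite entanglement rate
achieves capacity, even if the CSI is non-causal. In particular, the maximum in
\cite{Pereg} has to be read as a supremum. We also exhibit deterministic
channels over which a block code reuses its entanglement and needs far less than
any single-letter optimizer. Some assumption on the channel is thus necessary.

The difficulty lies in the converse, since a code may spread one entangled state
over all channel uses in an arbitrary way. We show that noise forces the outputs
of a capacity-achieving code to be nearly independent given the message, the
receiver's share, and a small sample of outputs. A direct-sum lemma, with
constants independent of the dimension of that share, then divides its entropy
among the channel uses.

\section{Definitions and Related Work}

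\subsection{Notation, States, and Information Measures}
Systems are finite-dimensional, except in one limiting argument in
Appendix~\ref{app:examples}. We write $H$, $I$ and $D$ for von Neumann entropy,
mutual information and relative entropy, in bits. For systems $B_1,\dots,B_n$,
we let $B^i=(B_1,\dots,B_i)$, $B_{>i}=(B_{i+1},\dots,B_n)$,
$B_\J=(B_j)_{j\in\J}$ and $B_{-i}=(B_j)_{j\ne i}$. A \emph{reflection} is a
Hermitian unitary. A \emph{rank-one measurement} is a POVM whose elements have
rank one; the measured system is discarded.

\subsection{Quantum Channel}
As in \cite{Dupuis}, a channel with side information consists of a quantum
channel $\N_{SA\to B}$ and a pure state $\phi_{SS'}$. Every use takes a fresh
copy of $\phi$. The system $S$ enters the channel, and $S'$ is given to the
sender, Alice. The receiver, Bob, obtains $B$. We write $d=\dim B$ and assume
$d\ge2$.

The \emph{random-parameter} channels of \cite{Pereg} are the special case where
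$|\phi\rangle=\sum_s\sqrt{q(s)}|s\rangle|s\rangle$, and $\N$ measures $S$ and
applies a channel $\N^{(s)}_{A\to B}$ on outcome $s$.

\begin{definition}
We call $\N$ a \emph{Doeblin channel} if there are $p\in(0,1)$, a channel
$\widetilde\N_{SA\to B}$ and a state $\sigma_B$ such that
\begin{equation}\label{eq:doeblin}
\N(\rho)=(1-p)\widetilde\N(\rho)+p\Tr(\rho)\,\sigma_B .
\end{equation}
\end{definition}

Every channel with a positive definite Choi matrix has this form. In fixed
dimensions, the Doeblin channels therefore contain an open dense set of full
Lebesgue measure. The same is true within the random-parameter channels and
within the classical channels. For any channel $\N$ and $p\in(0,1)$, we denote
by $\N_p$ the channel $\N$ followed by an erasure channel, which replaces the
output by an orthogonal flag with probability $p$. This is also a Doeblin
channel.

\subsection{Coding}
\begin{definition}
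A code of length $n$ and rate $R$ with causal CSI consists of a uniform message
$M\in\{1,\dots,2^{nR}\}$, independent common randomness $U$, shared pure states
$\Psi^u_{T_AT_B}$, encoding channels
\[
\mathcal E_i^{m,u}:\;T_{i-1}S_i'\to T_iA_i,\qquad i=1,\dots,n,\qquad T_0=T_A,
\]
and a decoding measurement on $UT_BB^n$. Its \emph{entanglement rate} is
$\frac1nH(T_B|U)$. With non-causal CSI, the encoder is an arbitrary channel
$\mathcal E^{m,u}:T_AS'^n\to A^n$.
\end{definition}

The dimensions of $T_A$, $T_B$ and the memories $T_i$ are unrestricted, and
common randomness is free. Thus our converse covers $nE$ ebits, and also any
shared mixed state with entanglement of formation at most $nE$. We count all the
entanglement present at the start. The same notion of a causal encoder is used
for action-dependent channels in \cite{KP}.

For $E\in[0,\infty]$, let $\Cc(\N,E)$ be the largest asymptotic rate of a
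sequence of codes with vanishing average error probability and with entanglement
rate at most $E+o(1)$. The largest rate exists by a diagonal argument. The
\emph{capacity} is $\Cc(\N)=\Cc(\N,\infty)$, and its \emph{entanglement cost} is
\begin{equation}
\Ec(\N)=\inf\{E<\infty:\ \Cc(\N,E)=\Cc(\N)\},
\end{equation}
with $\inf\emptyset=\infty$. We define $\Cnc$ and $\Enc$ in the same way for
non-causal CSI.

\subsection{Related Work}
The theorem that we strengthen reads as follows in our notation.

\begin{theorem}[Pereg \cite{Pereg}]\label{thm:pereg}
For a random-parameter channel, $\Cc(\N)=\sup I(K;B)_\omega$. The supremum is
over states $\theta_{KK'}$ and channels $\mathcal F^{(s)}_{K'\to A}$, with
$\omega_{KB}=\sum_sq(s)(\mathrm{id}\otimes\N^{(s)}\circ\mathcal F^{(s)})(\theta)$.
\end{theorem}

Dupuis \cite{Dupuis} proved that $\Cnc(\N)$ equals
\begin{equation}\label{eq:dupuis}
\inCnc(\N)=\sup_{\omega_{KSA}:\ \omega_S=\phi_S}\,[I(K;B)-I(K;S)].
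\end{equation}
Here and below, a quantity involving an output $B$ is evaluated after applying
$\N$ to the corresponding pair $SA$. Our direct part uses the following result.

\begin{theorem}[Shor {\cite[Theorem 1]{Shor}}]\label{thm:shor}
Let $\mathcal M_{K'\to B}$ be a channel without side information, and let
$\{p(x),\theta^x_{KK'}\}$ be an ensemble of pure states. The rate $I(XK;B)$ is
achievable over $\mathcal M$ with $H(K|X)$ ebits per use.
\end{theorem}

There are nonlocal games that cannot be played optimally in finite dimension
\cite{Slofstra,DPP}. Such statements concern one play, and they do not bound the
entanglement per use of a block code. Arnon-Friedman and Yuen \cite{AY} proved
that beating the classical value by a fixed margin in $n$ plays requires
$\Omega(n)$ entanglement. Our problem requires the exact coefficient of $n$.

\section{Information Theoretic Tools}

\subsection{Standard Facts}
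Besides strong subadditivity and Pinsker's inequality, we use the following
facts; see \cite{Wilde,Tomamichel}.
\begin{itemize}
\item \emph{Continuity} \cite{Winter}: $H(G|Y)$ is uniformly continuous in trace
norm, with a modulus that depends only on $\dim G$.
\item \emph{Weak monotonicity}: $H(G|Y)+H(G|Y')\ge0$ for every state on $GYY'$.
\item \emph{Uhlmann's theorem}: every extension of a state is obtained from a
purification by a channel on the purifying system. If
$\|\rho-\sigma\|_1\le\eta$, every extension of $\rho$ is within $2\sqrt\eta$ of
some extension of $\sigma$.
\item \emph{Guessing}: a classical $X$ can be guessed from $K$ with probability
at least $2^{-H(X|K)}$.
\end{itemize}

\subsection{The Petz Isometry}
For an operator $T$ on a system $K$, write
$|T\rangle\!\rangle=\sum_{a,b}T_{ab}|a\rangle_K|b\rangle_{\bar K}$, where
$\bar K$ is a copy of $K$. Given $\rho_{KB}$, restrict $K$ to the support of
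$\rho_K$, and put $\psi=|\rho_K^{1/2}\rangle\!\rangle$ and $F=B\bar B$. The
isometry
\begin{equation}
V:K\to KF,\qquad
V\xi=\rho_{KB}^{1/2}\rho_K^{-1/2}\big(\xi\otimes|\one_B\rangle\!\rangle\big),
\end{equation}
dilates the Petz recovery map \cite{Petz}, and
$V\psi=|\rho_{KB}^{1/2}\rangle\!\rangle$. On input $\rho_K$ it leaves $KB$ in
the state $\rho_{KB}$. In particular, it preserves $\rho_K$ and can be applied
again and again. We call $F$ the \emph{record} of an application.

\begin{lemma}\label{lem:petz}
Let $\rho_{KBB'}$ satisfy $\dim B=d$ and $I(B;B'|K)\le\eps$, where $0<\eps<1$.
Let $V$, $V'$ and $W$ be the Petz isometries of $\rho_{KB}$, $\rho_{KB'}$ and
$\rho_{K(BB')}$. Then
\[
\|W\psi-VV'\psi\|=\|W\psi-V'V\psi\|
\le2(d+1)\sqrt\eps+\sqrt{\eps\ln(1/\eps)} .
\]
\end{lemma}

This is a version of the stability estimates of Carlen and Vershynina \cite{CV}
and Gao and Wilde \cite{GW}, and our proof follows their method.

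\subsection{Detecting Correlation by Measurement}
\begin{lemma}\label{lem:detect}
For every dimension $d'$ and every $\delta>0$ there is $\gamma(d',\delta)>0$
with the following property. If $Z$ is classical, $\dim G=d'$ and
$I(G;Y|Z)>\delta$, then there are rank-one measurements of $G$ and of $Y$,
depending on $Z$, whose outcomes satisfy $I(X_G;X_Y|Z)\ge\gamma(d',\delta)$.
\end{lemma}

This is a standard consequence of informationally complete measurements; compare
\cite{BH}. Both lemmas are proved in Appendix~\ref{app:tools}.

\section{Main Results}

\subsection{Causal Side Information at the Encoder}
Call a state $\omega_{XKSA}=\sum_xp(x)\kb{x}\otimes\omega^x_{KSA}$
\emph{admissible} if $\omega^x_{KS}=\omega_K^x\otimes\phi_S$ for all $x$. The
sizes of $X$ and $K$ are finite but arbitrary. Define
\begin{align}
\inC(\N,E)&=\sup\{I(XK;B):\ \omega\text{ admissible},\ H(K|X)\le E\},\\
\inC(\N)&=\inC(\N,\infty),\\
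\inE(\N)&=\inf\{E<\infty:\ \inC(\N,E)=\inC(\N)\}.
\end{align}
The function $\inC(\N,E)$ is nondecreasing in $E$ and at most $2\log d$. It is
concave, since a time-sharing variable can be included in $X$. Also,
$I(K;B|X)\le2H(K|X)$ gives $\inC(\N,E)\le\inC(\N,0)+2E$. Hence it is continuous
on $[0,\infty)$.

Our converse rests on the following lemma.

\begin{lemma}[Direct sum]\label{lem:sum}
For every $d\ge2$ and $\delta\in(0,1)$ there is a constant $c=c(d,\delta)$ such
that the following holds. Let $\rho_{KB_1\cdots B_k}$ be a state with
$\dim B_i=d$, and let $\kappa=\sum_iI(B_i;B_{-i}|K)$. There are channels
$K\to X_iG_i$, with $X_i$ classical, such that
\begin{align}
\sum_{i=1}^kH(G_i|X_i)&\le H(K)+3\delta k+c\kappa,\label{eq:sum1}\\
\sum_{i=1}^k[I(K;B_i)-I(X_iG_i;B_i)]&\le\delta H(K)+3\delta k+c\kappa.
\label{eq:sum2}
\end{align}
Each channel is applied to $\rho$ separately.
\end{lemma}

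The proof is in Appendix~\ref{app:sum}. The constant depends on neither $k$ nor
$\dim K$. We can now state our main result.

\begin{theorem}\label{thm:main}
Let $\N$ be a finite-dimensional channel with classical or quantum side
information.
\begin{enumerate}
\item[(a)] $\Cc(\N)=\inC(\N)$, and $\Cc(\N,E)\ge\inC(\N,E)$ for all $E\ge0$.
\item[(b)] If $\N$ is a Doeblin channel, then for every finite $E\ge0$,
\[
\Cc(\N,E)=\Cc(\N)\quad\Longleftrightarrow\quad\inC(\N,E)=\inC(\N).
\]
Consequently,
\begin{equation}\label{eq:main}
\Ec(\N)=\inE(\N).
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Part (a) contains
Theorem~\ref{thm:pereg}, and it is a routine extension of the virtual-channel
argument of \cite{Pereg}. Part (b) is the new contribution.

\subsection{Non-Causal Side Information at the Encoder}
For a smaller class of channels, the converse extends to non-causal encoders.

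\begin{theorem}\label{thm:nc}
Suppose that $\inCnc(\N)=\inC(\N)$. For every $p\in(0,1)$,
\[
\Cc(\N_p)=\Cnc(\N_p)=(1-p)\inC(\N),\qquad
\Ec(\N_p)=\Enc(\N_p)=\inE(\N).
\]
\end{theorem}

The proof is in Appendix~\ref{app:nc}.

\subsection{Channels with Large or Infinite Entanglement Cost}
For a unitary $u$, let
$\Sigma(u)=\left(\begin{smallmatrix}0&u\\u^\dagger&0\end{smallmatrix}\right)$,
and let $\sigma_z=\diag(1,-1)$. Fix a real $\alpha$ and put
$\lambda=e^{i\pi\alpha}$. The random-parameter channel $\mathcal R_\alpha$ has a
two-qubit input, and its state $s=(a,b)$ is uniform on $\{0,1\}^2$. It chooses
uniformly one of the three reflections
\begin{equation}\label{eq:obs}
O_{s,0}=\sigma_z\otimes\one_2,\qquad O_{s,(1,a)}=\Sigma(\one_2),\qquad
O_{s,(2,b)}=\Sigma(\lambda^{ab}\sigma_z)
\end{equation}
and measures it. The output consists of the label, which is $0$, $(1,a)$ or
$(2,b)$, and the measured sign. The erased version $\mathcal R_{\alpha,p}$ has
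eleven output symbols.

\begin{theorem}\label{thm:phase}
Let $p\in(0,1)$. With either causal or non-causal CSI, the capacity of
$\mathcal R_{\alpha,p}$ is $1-p$ for every $\alpha$, and
\[
\Ec(\mathcal R_{\alpha,p})=\Enc(\mathcal R_{\alpha,p})=
\begin{cases}
\log(2t)&\text{if $\alpha$ is rational with denominator $t$ in lowest terms},\\
\infty&\text{if $\alpha$ is irrational}.
\end{cases}
\]
\end{theorem}

Quantum inputs are not essential for a large cost.

\begin{theorem}\label{thm:classical}
\leavevmode
\begin{enumerate}
\item[(a)] There is a classical channel $\mathcal L$, with finite input, state
and output alphabets, such that $\Ec(\mathcal L_p)=\Enc(\mathcal L_p)=\infty$
for every $p\in(0,1)$.
\item[(b)] For every integer $\nu\ge3$ there is a deterministic classical
channel $\mathcal P_\nu$ with four input letters such that
\[
\Ec(\mathcal P_\nu)\le2<\nu=\inE(\mathcal P_\nu),
\]
whereas $\Ec(\mathcal P_{\nu,p})=\Enc(\mathcal P_{\nu,p})=\nu$ for every
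$p\in(0,1)$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:phase} and~\ref{thm:classical} are proved in
Appendix~\ref{app:examples}.

\subsection{Discussion}
Without side information, the entanglement cost is at most $\log\dim A$. With
side information, Alice must hold entanglement suitable for every state that
might occur, and Theorem~\ref{thm:phase} shows that no bound in terms of the
channel dimensions is possible. For irrational $\alpha$, the function
$\Cc(\mathcal R_{\alpha,p},E)$ tends to the capacity as $E\to\infty$ but never
reaches it.

Theorem~\ref{thm:classical}(b) shows that \eqref{eq:main} can fail without the
Doeblin condition. Over $\mathcal P_\nu$, the output tells Bob exactly how Alice
has disturbed the shared state, so what remains of it can be used again. An
arbitrarily small erasure probability removes this saving for codes that achieve
capacity.

Our formula locates the point where $\Cc(\N,E)$ reaches the capacity. We do not
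determine the rest of that curve, or the cost for general channels outside the
classes above. As in \cite{Dupuis,Pereg}, the auxiliary dimension is unbounded,
so the formula is not an algorithm.

\appendices

\section{Proofs of Lemmas~\ref{lem:petz} and~\ref{lem:detect}}\label{app:tools}

\subsection{Proof of Lemma~\ref{lem:petz}}
We have $W\psi=|\rho_{KBB'}^{1/2}\rangle\!\rangle$ and
$VV'\psi=|\rho_{KB}^{1/2}\rho_K^{-1/2}\rho_{KB'}^{1/2}\rangle\!\rangle$. The
vector $V'V\psi$ corresponds to the adjoint operator, so the two norms are
equal. By continuity, we may assume that $\rho=\rho_{KBB'}$ is invertible.

Put $\sigma=\rho_{KB'}\otimes\one_B/d$, $\rho_0=\rho_{KB}$ and
$\sigma_0=\rho_K\otimes\one_B/d$. Then
$D(\rho\|\sigma)-D(\rho_0\|\sigma_0)=I(B;B'|K)$. Averaging over the $d^2$ Weyl
operators on $B$ shows that $\rho\preceq d^2\sigma$ and
$\rho_0\preceq d^2\sigma_0$. On operators with the Hilbert--Schmidt inner
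product, define
\[
\Delta T=\rho T\sigma^{-1},\qquad\Delta_0T=\rho_0T\sigma_0^{-1},\qquad
\mathcal UT=(T\sigma_0^{-1/2}\otimes\one_{B'})\sigma^{1/2},
\]
and let $v=\sigma^{1/2}$ and $v_0=\sigma_0^{1/2}$. Direct calculation shows that
$\mathcal U$ is an isometry, $\mathcal Uv_0=v$, and
$\mathcal U^\dagger\Delta\mathcal U=\Delta_0$. For $t>0$, let
$w_t=(t+\Delta)^{-1}v-\mathcal U(t+\Delta_0)^{-1}v_0$. Then
\[
t\|w_t\|^2\le\langle w_t,(t+\Delta)w_t\rangle
=\langle v,(t+\Delta)^{-1}v\rangle-\langle v_0,(t+\Delta_0)^{-1}v_0\rangle .
\]
Now $x\ln x=\int_0^\infty(\frac x{1+t}-1+\frac t{t+x})\,dt$, and
$\langle v,(\Delta\ln\Delta)v\rangle=D(\rho\|\sigma)\ln2$, and likewise for
$\Delta_0$. Since
$\langle v,\Delta v\rangle=\langle v_0,\Delta_0v_0\rangle=1$, we get
\begin{equation}\label{eq:w}
\int_0^\infty t^2\|w_t\|^2dt\le\eps .
\end{equation}
Clearly $\|w_t\|\le2/t$. Moreover,
$tw_t=\mathcal U\Delta_0(t+\Delta_0)^{-1}v_0-\Delta(t+\Delta)^{-1}v$, and
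$\|\Delta v\|^2=\Tr\rho\sigma^{-1}\rho\le d^2$, with the same bound for
$\Delta_0v_0$. Hence $\|w_t\|\le2d/t^2$.

By the integral representation of the square root, the operator that we must
bound is
\[
\Delta^{1/2}v-\mathcal U\Delta_0^{1/2}v_0
=-\frac1\pi\int_0^\infty t^{1/2}w_t\,dt .
\]
The ranges $t<\eps$ and $t>1/\eps$ contribute at most $4\sqrt\eps$ and
$4d\sqrt\eps$ to the norm of the integral. By \eqref{eq:w} and the
Cauchy--Schwarz inequality, the rest contributes at most
$\sqrt{2\eps\ln(1/\eps)}$. \qed

\subsection{Proof of Lemma~\ref{lem:detect}}
Let $\Theta^z=\rho^z_{GY}-\rho^z_G\otimes\rho^z_Y$. By continuity of $H(G|YZ)$,
the average of $\|\Theta^z\|_1$ is at least some $c_1(d',\delta)>0$. Fix a
finite informationally complete rank-one POVM $\{\Lambda_a\}$ on $G$. There are
fixed operators $T_a$ such that
$\Theta=\sum_aT_a\otimes\Tr_G(\Lambda_a\Theta)$ for every $\Theta$. So for each
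$z$, some $a$ has
$\|\Tr_G(\Lambda_a\Theta^z)\|_1\ge c_2(d')\|\Theta^z\|_1$, where $c_2(d')>0$.
Measure $G$ with $\{\Lambda_a\}$, and measure $Y$ in an eigenbasis of this
Hermitian operator. The joint distribution of the outcomes is at
$\ell_1$-distance at least $c_2\|\Theta^z\|_1$ from the product of its
marginals. By Pinsker's and Jensen's inequalities, $\gamma=(c_1c_2)^2/2$
works. \qed

\section{Proof of Lemma~\ref{lem:sum}}\label{app:sum}

Exact quantum Markov chains have a tensor-product structure \cite{KI,HJPW}, but
approximate ones need not be close to exact ones \cite{ILW}. We therefore build
$X_iG_i$ from the records of repeated Petz isometries. These records form a
finitely correlated state \cite{FNW}, and we follow the growth of their entropy,
as in the dynamical entropy of \cite{AF}. Iterated Petz maps were used for a
different cost problem in \cite{WSM}. The successive measurements in Steps 1
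and 3 are the conditioning technique of \cite{BH}.

\subsection{One Output}
Let $\rho_{KBB'}$, $V$, $V'$ and $W$ be as in Lemma~\ref{lem:petz}. Denote the
successive records of $V$ by $F_1,F_2,\dots$, and those of $V'$ by
$F'_1,F'_2,\dots$. Each application of $W$ produces one record of each kind.

\begin{lemma}\label{lem:one}
For every $d$, $h>0$ and $\delta\in(0,1)$, there are an integer $L$ and $\eps>0$
such that the following holds whenever $\dim B=d$ and $I(B;B'|K)\le\eps$. Let
$g=H(F^L|F'^L)$ in the state $W^L\psi$. Then $g+3\delta\ge0$. If $g\le h$, there
is a channel $K\to XG$, with $X$ classical, such that
\[
2H(G|X)\le g+3\delta,\qquad I(XG;B)\ge I(K;B)-\delta .
\]
\end{lemma}

\begin{IEEEproof}
Choose integers, in this order, with
\[
\ell\ge\frac{h+2}\delta,\qquad N>\frac{2(h+2)}{\gamma(d^{2\ell},\delta)},\qquad
L=N\ell,\qquad N'>\frac{2L\log d}{\gamma(d^{2L},\delta)} .
\]
In this proof, $o(1)$ denotes a term that vanishes as $\eps\to0$, uniformly in
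the state and in the dimensions of $K$ and $B'$. We take $\eps$ so small that
each such term is at most $\delta$ in absolute value.

The isometries $V$, $V'$ and $W$ all preserve $\rho_K$, and the norms in
Lemma~\ref{lem:petz} depend on $\psi$ only through $\rho_K$. Hence, anywhere in
a sequence of these isometries applied to $\psi$, we may exchange adjacent $V$
and $V'$, or replace the pair by $W$, with an error $o(1)$. We make a bounded
number of such moves. By continuity, they change the entropy of any of the
records $F_1,\dots,F_L$, conditioned on anything, by $o(1)$.

We also note that if $V^t$ acts on a system in the state $\rho_K$, then its
output satisfies
\begin{equation}\label{eq:zero}
H(F^t|K)=H(\rho_K)-H(\rho_K)=0 .
\end{equation}

\emph{Step 1: Replacing $F'^L$ by a classical variable.}
Consider $V^L(V')^{N'L}\psi$, and divide the records of $V'$ into consecutive
groups $Y_1,\dots,Y_{N'}$ of length $L$. For each $j$, we can move the
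applications of $V$ next to those that produce $Y_j$, and merge them into $W^L$.
Earlier applications of $V'$ preserve $\rho_K$, and later ones do not touch
$F^LY_j$. Thus $H(F^L|Y_j)=g+o(1)$.

Measure $Y_1,Y_2,\dots$ in turn, with outcomes $Z_1,Z_2,\dots$. As long as
$I(F^L;Y_j|Z^{j-1})>\delta$, use the measurement of Lemma~\ref{lem:detect}. Each
such measurement lowers $H(F^L|Z^j)\in[0,2L\log d]$ by at least
$\gamma(d^{2L},\delta)$. So the condition fails at some $j\le N'$, and then
\[
H(F^L|Z^{j-1})\le H(F^L|Y_jZ^{j-1})+\delta\le g+\delta+o(1).
\]
Measure the remaining groups in any basis, and let $Z$ collect all outcomes.
Then
\begin{equation}\label{eq:step1}
0\le H(F^L|Z)\le g+\delta+o(1),
\end{equation}
which proves the first claim. Let $\Z:K\to ZK$ denote $(V')^{N'L}$ followed by
these measurements. This instrument has one Kraus operator per outcome, and it
preserves $\rho_K$ when $Z$ is ignored. Assume from now on that $g\le h$.

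\emph{Step 2: A short record is almost sufficient.}
Consider the experiment that applies $V$, with record $F_0$, then $\Z$, and then
$V^j$. Define
\[
a_j=H(F_0|ZF_1\cdots F_j).
\]
The sequence $a_j$ is nonincreasing. It is nonnegative by \eqref{eq:zero} and
data processing, since $ZF_1\cdots F_j$ is produced from the system $K$ left by
the first $V$.

Let $\tau_t$ be the state obtained from $\psi$ by applying $V^t$, then $\Z$, and
then $V^{L-t}$. Each $\tau_t$ is within $o(1)$ of $\tau_0$, the state in
\eqref{eq:step1}. In $\tau_t$ we have exactly
$H(F_t|ZF_{t+1}\cdots F_{t+j})=a_j$. By the chain rule,
\[
H(F^t|Z)_{\tau_0}=a_0+\dots+a_{t-1}+o(1),\qquad 1\le t\le L .
\]
Since the $a_j$ are nonnegative and nonincreasing, \eqref{eq:step1} gives
\begin{equation}\label{eq:step2}
H(F^t|Z)_{\tau_0}\le g+\delta+o(1)\quad(1\le t\le L),\qquad
a_\ell\le\frac{h+2}\ell\le\delta .
\end{equation}
In the experiment defining $a_\ell$, the record $F_0$ contains $B$, and after
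the first $V$ the state of $KB$ is $\rho_{KB}$. Let $\Omega$ be the environment
in an isometric dilation of the subsequent channel $K\to ZF^\ell$. Using
\eqref{eq:zero},
\begin{equation}\label{eq:suff}
I(K;B)-I(ZF^\ell;B)=I(\Omega;B|ZF^\ell)\le I(\Omega;F_0|ZF^\ell)
=a_\ell\le\delta .
\end{equation}

\emph{Step 3: Halving the entropy.}
In $\tau_0$, divide $F^L$ into consecutive blocks $G_1,\dots,G_N$ of length
$\ell$. Measure $G_N,G_{N-1},\dots$ in turn, with outcomes
$\Xi_N,\Xi_{N-1},\dots$. As long as $I(G_j;K|Z\Xi_{>j})>\delta$, use
Lemma~\ref{lem:detect} to obtain
$I(\Xi_j;K|Z\Xi_{>j})\ge\gamma(d^{2\ell},\delta)$. These terms add up to at most
$I(F^L;K|Z)\le2H(F^L|Z)\le2(h+2)$. Hence some $j\ge1$ has
\[
I(G_j;K|Z\Xi_{>j})\le\delta .
\]
With the same measurements, this holds up to $o(1)$ in $\tau_{(j-1)\ell}$. In
that state, the first $(j-1)\ell$ applications of $V$ only hand $\rho_K$ to
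$\Z$, so they can be omitted.

The desired channel is now as follows. Apply $\Z$ and then $V^t$, where
$t=(N-j+1)\ell$. Keep the first block $G=F^\ell$, measure the other blocks as
above, and let $X$ consist of $Z$ and their outcomes. Finally, discard $K$. By
\eqref{eq:suff}, $I(XG;B)\ge I(K;B)-\delta$.

Apply this channel to $\psi$, without discarding $K$. Given $X$, the state of
$\bar KGK$ is pure, so
\[
2H(G|X)=I(G;K|X)+I(G;\bar K|X).
\]
The first term is at most $\delta+o(1)$. Weak monotonicity and \eqref{eq:zero}
give $H(F^t|\bar KZ)\ge-H(F^t|K)=0$. Therefore, by \eqref{eq:step2},
\[
I(G;\bar K|X)\le I(F^t;\bar K|Z)\le H(F^t|Z)\le g+\delta+o(1).
\]
Adding the two bounds gives $2H(G|X)\le g+2\delta+o(1)$.
\end{IEEEproof}

\subsection{All Outputs}
Take $h=4(\log d)/\delta$, and let $L$ and $\eps$ be given by
Lemma~\ref{lem:one}. For each $i$, put $B=B_i$ and $B'=B_{-i}$. The isometry $W$
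is the same for every $i$. In the state $W^L\psi$, let $\mathbf F_i$ consist of
the $L$ records $B_i\bar B_i$, and let $g_i=H(\mathbf F_i|\mathbf F_{-i})$.
Strong subadditivity and purity give
\[
\sum_ig_i\le H(\mathbf F_1\cdots\mathbf F_k)=H(K\bar K)\le2H(\rho_K).
\]
Call $i$ \emph{good} if $I(B_i;B_{-i}|K)\le\eps$. At most $\kappa/\eps$ indices
are not good, and $|g_i|\le2L\log d$ for all $i$. Thus
\[
\Gamma:=\sum_{i\text{ good}}(g_i+3\delta)
\le2H(K)+3\delta k+2L(\log d)\kappa/\eps .
\]
All terms of this sum are nonnegative, so at most $\Gamma/h$ good indices have
$g_i>h$.

For good indices with $g_i\le h$, use the channel of Lemma~\ref{lem:one}. For
every other index, let $X_iG_i$ be trivial, which loses at most $2\log d$ in
mutual information. The left side of \eqref{eq:sum1} is then at most $\Gamma/2$.
The left side of \eqref{eq:sum2} is at most
\[
\delta k+2(\log d)\left(\frac\Gamma h+\frac\kappa\eps\right)
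=\delta k+\frac{\delta\Gamma}2+\frac{2\kappa\log d}\eps .
\]
Both claims follow with $c=(L+2)(\log d)/\eps$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Achievability Proof}
Let $\omega$ be admissible, and let $\theta^x_{KK'}$ purify $\omega^x_K$. Then
$\theta^x\otimes\phi_{SS'}$ purifies $\omega^x_{KS}$. By Uhlmann's theorem, some
channel $\mathcal F^x_{K'S'\to A}$ maps it to $\omega^x_{KSA}$. Define a virtual
channel from $XK'$ to $B$, which measures $X$, takes a fresh copy of $\phi$, and
applies $\mathcal F^x$ and then $\N$. By Theorem~\ref{thm:shor}, the rate
$I(XK;B)$ is achievable over it with $H(K|X)$ ebits per use. Alice prepares all
the virtual inputs at the start, and at time $i$ she applies $\mathcal F^{x_i}$
to $K'_iS'_i$. This encoder is causal, so $\Cc(\N,E)\ge\inC(\N,E)$ for all
$E\in[0,\infty]$.

\subsection{Converse Proof}
Write $\inC=\inC(\N)$ and $Q=(M,U,T_B)$. Any encoder, causal or not, produces a
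state on $QS^nA^n$ with $\rho_{QS^n}=\rho_Q\otimes\phi_S^{\otimes n}$. Let $\J$
contain each index in $\{1,\dots,n\}$ independently with probability $r$, and
let $\avg$ denote averaging over the random sets. Define
\begin{equation}
f_n(r)=\frac1n\avg\Big[\sum_{i\in\J}H(B_i)-H(B_\J|Q)\Big].
\end{equation}
As in the area theorem for erasure channels \cite{AKB}, differentiating this
polynomial gives
\begin{equation}\label{eq:deriv}
f_n'(r)=\frac1n\sum_{i=1}^n\avg I(B_i;QB_{\J\setminus\{i\}}).
\end{equation}
This is nondecreasing in $r$ by strong subadditivity. So $f_n$ is convex, and
$f_n(0)=0$.

\subsubsection{The Capacity}
Take a sequence of causal codes with asymptotic rate $R$ and vanishing error.
Since $M$ is independent of $UT_B$, Fano's inequality gives
\begin{equation}\label{eq:fano}
R-o(1)\le\frac1nI(Q;B^n)\le f_n(1)=\frac1n\sum_{i=1}^nI(QB^{i-1};B_i).
\end{equation}
By causality, $QS^{i-1}A^{i-1}$ is in a product state with $S_i$. Any system
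obtained from $QS^{i-1}A^{i-1}$ by a channel is therefore an admissible
auxiliary for the $i$th use. Each term in \eqref{eq:fano} is thus at most
$\inC$, which completes part (a).

\subsubsection{The Effect of Noise}
Now let $\N$ satisfy \eqref{eq:doeblin}, and suppose that $R=\inC$. Then
$f_n(1)\to\inC$. Let $\widetilde B_i$ be the output of $\widetilde\N$, so that
$B_i$ is obtained from $\widetilde B_i$ by replacement with probability $p$. Put
\[
b_i=I(B_i;B_{>i}|Q\widetilde B^{i-1}),\qquad
\tilde b_i=I(\widetilde B_i;B_{>i}|Q\widetilde B^{i-1}).
\]
The replacement channel is a degraded erasure channel (compare \cite{Hirche}).
Hence $b_i\le(1-p)\tilde b_i$, and so $\tilde b_i-b_i\ge pb_i$. By
admissibility, $I(Q\widetilde B^{i-1};B_i)\le\inC$. For
$u_i=H(B_{>i}|Q\widetilde B^i)$, the chain rule gives
\[
u_{i-1}-u_i=H(B_i|Q\widetilde B^{i-1})+\tilde b_i-b_i\ge H(B_i)-\inC+pb_i .
\]
Since $u_0=H(B^n|Q)$ and $u_n=0$, summing gives
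$p\sum_ib_i\le n(\inC-f_n(1))=o(n)$. By \eqref{eq:deriv} and data processing,
\[
f_n'(1)\le\frac1n\sum_iI(B_i;Q\widetilde B^{i-1}B_{>i})
\le\inC+\frac1n\sum_ib_i=\inC+o(1).
\]
Convexity gives $f_n(1)-(1-r)f_n'(1)\le f_n(r)\le rf_n(1)$. We conclude that
\begin{equation}\label{eq:flat}
f_n(r)\to r\,\inC\qquad\text{for every }r\in[0,1].
\end{equation}

\subsubsection{Reduction to a Single Letter}
Together with part (a) and \eqref{eq:flat}, the next lemma proves part (b).

\begin{lemma}\label{lem:flat}
Let $\N$ be any channel. Suppose that a sequence of encoders, causal or not, has
entanglement rate at most $E+o(1)$, where $E<\infty$, and satisfies
\eqref{eq:flat}. Then $\inC(\N,E)=\inC(\N)$.
\end{lemma}

\begin{IEEEproof}
By convexity, $f_n'(r)\to\inC$ for every $r\in(0,1)$. Fix $r\in(0,\frac12)$ and
$\delta\in(0,1)$. Independently, put each index in $\J$ with probability $r$, in
$\I$ with probability $1-2r$, and in neither set otherwise. By \eqref{eq:deriv},
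\begin{align*}
\frac1n\avg\sum_{i\in\I}I(QB_\J;B_i)&=(1-2r)f_n'(r)\to(1-2r)\inC,\\
\frac1n\avg\sum_{i\in\I}I(B_i;B_{\I\setminus\{i\}}|QB_\J)
&=(1-2r)[f_n'(1-r)-f_n'(r)]\to0 .
\end{align*}
Also, $\frac1n\avg H(T_BB_\J|MU)\le E+r\log d+o(1)$.

For each value of $(M,U,\I,\J)$, apply Lemma~\ref{lem:sum} to $K=T_BB_\J$ and
the outputs $(B_i)_{i\in\I}$. For $i\notin\I$, let $X_iG_i$ be trivial. The
$i$th channel does not act on $S_iA_i$, so it defines a state on
$X_iG_iS_iA_i$. Choose $i$ uniformly in $\{1,\dots,n\}$, and put
$X=(i,M,U,\I,\J,X_i)$ and $GSA=G_iS_iA_i$. Averaging \eqref{eq:sum1} and
\eqref{eq:sum2}, we obtain a state $\omega_{XGSA}$ with $\omega_S=\phi_S$ and
\begin{align*}
H(G|X)&\le E+r\log d+3\delta+o(1),\\
I(XG;B)&\ge(1-2r)\inC-\delta(E+r\log d+3)-o(1).
\end{align*}

This state is nearly admissible. Indeed, the $S_i$ are independent of each other
and of $Q$, so
\[
I(XG;S)\le\frac1n\avg\sum_{i\in\I}I(QB_\J;S_i)
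\le\frac1n\avg I(B_\J;S_\I|Q)\le2r\log d .
\]
Apply Pinsker's inequality and Uhlmann's theorem for each $x$. They give an
admissible state with the same marginal on $XG$, at trace distance
$O((r\log d)^{1/4})$ from $\omega$. The value of $H(G|X)$ is unchanged. By
continuity, $I(XG;B)=H(B)-H(B|XG)$ changes by an amount that vanishes with $r$,
uniformly in $n$ and $\delta$. Let $n\to\infty$ and then $r,\delta\to0$. Since
$\inC(\N,\cdot)$ is continuous, $\inC(\N,E)\ge\inC$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:nc}}\label{app:nc}
Erasure multiplies $I(XK;B)$ by $1-p$, so $\inC(\N_p,E)=(1-p)\inC(\N,E)$. By
Theorem~\ref{thm:main}, $\Cc(\N_p)=(1-p)\inC$ and $\Ec(\N_p)=\inE(\N)$, where
$\inC=\inC(\N)$. Causal codes are special non-causal codes, so it remains to
prove the non-causal converse.

Take a sequence of non-causal codes for $\N_p$ with asymptotic rate $R$ and
vanishing error. Define $f_n$ using the outputs $B_i$ before erasure. We use the
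single-letterization of \cite{GP,Dupuis}. Fix a set $\J$, relabel it as
$\{1,\dots,k\}$, and put $K_i=(Q,B^{i-1},S_{i+1},\dots,S_k)$. The sum of
$H(B_i|K_i)-H(S_i|K_i)$ telescopes to $H(B^k|Q)-H(S^k|Q)$. Hence
\[
\sum_{i\in\J}H(B_i)-H(B_\J|Q)=\sum_{i=1}^k[I(K_i;B_i)-I(K_i;S_i)]
\le k\,\inCnc(\N)=k\,\inC .
\]
So $r\inC-f_n(r)$ is nonnegative and concave on $[0,1]$. The unerased positions
form a random set of density $1-p$, so Fano's inequality gives
$R-o(1)\le f_n(1-p)\le(1-p)\inC$. This determines the capacity.

If $R=(1-p)\inC$, then $r\inC-f_n(r)$ tends to zero at the interior point
$r=1-p$. Being nonnegative and concave, it tends to zero on all of $[0,1]$. If
the codes have entanglement rate at most $E+o(1)$ with $E<\infty$,
Lemma~\ref{lem:flat} gives $E\ge\inE(\N)$. \qed

\section{Proofs of Theorems~\ref{thm:phase} and~\ref{thm:classical}}
\label{app:examples}
For each channel before erasure, we compute $\inC$ and $\inE$ and check that
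$\inCnc=\inC$. The statements about the erased channels then follow from
Theorem~\ref{thm:nc}. For a random-parameter channel, measuring $S$ does not
change $\omega_{XKB}$ and does not increase $I(K;S)$. So we may take $S$ to be
classical, and then
\begin{equation}\label{eq:both}
\inC\le\inCnc\le\sup I(K;B|S).
\end{equation}

\subsection{A Limiting Argument}
With $S$ classical, each component $\omega^x$ of an admissible state is a family
$(\omega^s_{KA})_s$ of states with a common marginal $\rho_K$. For each example
we will define a nonnegative \emph{defect} of such a family, satisfying
\begin{equation}\label{eq:defect}
I(XK;B)\le\inC-\sum_xp(x)\df(\omega^x).
\end{equation}
Suppose that $\inC(\N,E)=\inC$ with $E<\infty$. For every $\eta>0$, some
admissible state has $H(K|X)\le E$ and average defect at most $\eta^2$. One of
its components has $H(K)+\df/\eta\le E+\eta$. Thus there is a sequence of
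families with $\df\to0$ and $\limsup H(K)\le E$.

Embed each $K$ in $\ell^2$ so that $\rho_K$ is diagonal with nonincreasing
eigenvalues. The $j$th eigenvalue is at most $1/j$, so the weight beyond
position $j$ is at most $H(K)/\log j$. Since $A$ is finite-dimensional, the
families converge in trace norm along a subsequence. The \emph{limit family}
$(\omega^s)_s$ has a common marginal $\rho$, and $H(\rho)\le E$ by Fatou's
lemma. We restrict $K$ to the support of $\rho$.

In each example we find operators that commute with $\rho$ and satisfy certain
relations. Every eigenspace of $\rho$ then carries a finite-dimensional solution
of these relations. If all nonzero solutions have dimension at least $d_0$, then
$\rho\preceq\one/d_0$, and so $\inE\ge\log d_0$. If there is no nonzero
finite-dimensional solution, then $\inE=\infty$.

\subsection{Channels That Measure a Reflection}
Consider a channel that, in state $s$, draws a label $j$, measures a reflection
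$O_{s,j}$, and outputs the label and the sign. Given $S$, the label is
independent of $K$, so $\inCnc\le1$ by \eqref{eq:both}. For an admissible state,
the label is independent of $XK$. Hence, if $\inC=1$, then \eqref{eq:defect}
holds with $\df=H(\text{sign}\,|\,K,\text{label})$.

Given the label $j$, let $\rho_{j,+}$ and $\rho_{j,-}$ be the subnormalized
states of $K$ for the two signs. They add up to $\rho$. As the defect vanishes,
the probability of guessing the sign tends to one, so in the limit family they
have orthogonal supports. Let $\hat O_j$ be the reflection that equals $\pm1$ on
the support of $\rho_{j,\pm}$. It commutes with $\rho$. Whenever $j$ can occur
in state $s$, we have $\Tr[\omega^s(\hat O_j\otimes O_{s,j})]=1$, and therefore
$\hat O_j\omega^s=O_{s,j}\omega^s$. As in \cite{CM}, iterating gives
\[
\hat O_{j_1}\cdots\hat O_{j_k}\,\omega^s=O_{s,j_k}\cdots O_{s,j_1}\,\omega^s .
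\]
Take linear combinations, trace out $A$, and use the fact that $\rho$ has full
support. We find that the $\hat O_j$ satisfy every polynomial relation satisfied
by the $O_{s,j}$ for one fixed $s$, with the order of the products reversed.

\subsection{Proof of Theorem~\ref{thm:phase}}
\subsubsection{Achievability}
Let $\alpha$ have denominator $t$, so that $\lambda^t=\pm1$. We use a classical
factorization into reflections; compare \cite{HK}. Let $w$ be a unitary whose
spectrum is simple and closed under conjugation, and let the reflection $r$
exchange eigenvectors of conjugate eigenvalues. Then $rwr=w^\dagger$, so $rw$ is
a reflection and $w=r(rw)$.

This applies to the cyclic shift $\Omega$ on $\mathbb C^t$ and to
$\lambda\Omega$, whose spectra are $\{z:z^t=1\}$ and $\{z:z^t=\lambda^t\}$.
Write $\Omega=r_{11}r_{10}$ and $\lambda\Omega=r_{01}r_{00}$ with reflections
$r_{ab}$. Put
\[
u_0=\one,\qquad u_1=r_{10}r_{00},\qquad v_0=r_{00},\qquad v_1=r_{01}.
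\]
Then $v_bu_a^\dagger=\lambda^{ab}r_{ab}$ for all four pairs $(a,b)$.

Let Alice and Bob share a maximally entangled state on
$\mathbb C^2\otimes\mathbb C^t$, with Bob's share as $K$. In state $(a,b)$,
Alice applies $\diag(\one,u_a)$ and measures $r_{ab}$ on $\mathbb C^t$. She
inputs her first qubit, together with a second qubit that holds the outcome in
the $\sigma_z$ basis. The three measurements in \eqref{eq:obs} then amount to
measuring $\sigma_z\otimes\one$, $\Sigma(u_a)$ and $\Sigma(v_b)$ on her original
share. Each is a traceless reflection that depends only on the label. Given the
label, the sign is therefore uniform and can be read from $K$. Hence $I(K;B)=1$
and $H(K)=\log(2t)$. This gives $\inC=\inCnc=1$ and $\inE\le\log(2t)$.

For irrational $\alpha$, use the strategy of a nearby rational number. By
continuity of conditional entropy, $I(K;B)$ is arbitrarily close to $1$. So
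again $\inC=\inCnc=1$.

\subsubsection{Converse}
By \eqref{eq:obs}, the reflections of the limit family have the following
properties: $\hat O_0$ anticommutes with the other four, and
\[
(\hat O_{(1,a)}\hat O_{(2,b)})^2
=\cos(2\pi\alpha ab)\,\one+i\sin(2\pi\alpha ab)\,\hat O_0 .
\]
In a finite-dimensional solution, the two eigenspaces of $\hat O_0$ have the
same dimension $t'$. With respect to them, $\hat O_{(1,a)}=\Sigma(\hat u_a)$ and
$\hat O_{(2,b)}=\Sigma(\hat v_b)$ for some unitaries, and
$(\hat u_a\hat v_b^\dagger)^2=\lambda^{2ab}\one$. Taking determinants,
\[
(\det\hat u_a)^2=\lambda^{2abt'}(\det\hat v_b)^2 .
\]
The three equations with $ab=0$ make all four squared determinants equal. The
fourth gives $\lambda^{2t'}=1$, so $\alpha t'$ is an integer. This is impossible
for irrational $\alpha$, whence $\inE=\infty$. For rational $\alpha$ it forces
$t'\ge t$, whence $\inE\ge\log(2t)$. \qed

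\subsection{Proof of Theorem~\ref{thm:classical}(a)}
Slofstra \cite[Theorems 1.1 and 3.2]{Slofstra} constructed a finite system of
equations $\prod_{j\in\mathcal V_s}x_j=\beta_s$, with $x_j,\beta_s\in\{\pm1\}$,
that has two properties. First, there are finite-dimensional entangled
strategies in which Alice, given $s$, outputs a solution of equation $s$, Bob,
given $j\in\mathcal V_s$, outputs a sign, and the two agree on $x_j$ with
probability arbitrarily close to one. Second, there are no reflections
$\hat x_j$ on a nonzero finite-dimensional space that commute within each
equation and satisfy all the equations.

The state of $\mathcal L$ is a uniform equation $s$. The input selects a sign
$z$ and a solution of equation $s$. The channel draws a label uniformly from
$\{0\}\cup\mathcal V_s$. It outputs the label, with the sign $z$ for label $0$
and the sign $zx_j$ for label $j$. This channel measures a reflection, and all
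the $O_{s,j}$ are diagonal.

Let $X=z$ be uniform, and let $K$ be Bob's share in a nearly perfect strategy.
By Fano's inequality, $I(XK;B)$ is arbitrarily close to $1$, so
$\inC=\inCnc=1$. In a limit family, the operators $\hat x_j=\hat O_0\hat O_j$
would be reflections that commute within each equation and satisfy it. By the
second property, $\inE=\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:classical}(b)}
Let $P$ and $P'$ range over commuting signed Pauli strings on $\nu$ qubits, with
$P,P',PP'\ne\pm\one$. The outputs $y$ of $\mathcal P_\nu$ are the projections
$\Pi_{P,P'}=\frac14(\one+P)(\one+P')$, which have rank $2^{\nu-2}$. The state
$s$ is uniform over all sets of four such projections that add up to $\one$. The
input selects an element of $s$, and that element is the output $Y$. This is a
hypergraph version of the graph channels in \cite{YJ1}.

By \eqref{eq:both}, $\inCnc\le2$. If Alice measures her halves of $\nu$ ebits
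with the projections in $s$ and sends the outcome, then
$I(K;Y)=\nu-(\nu-2)=2$. So $\inC=\inCnc=2$ and $\inE\le\nu$.

\subsubsection{The Single-Letter Value}
A family gives subnormalized states $\rho_{y|s}$ of $K$ with
$\sum_{y\in s}\rho_{y|s}=\rho_K$. Let $\mu(s,y)=q(s)/4$ for $y\in s$. Let
$\omega_{KSY}$ have the blocks $q(s)\rho_{y|s}$, and let $\omega'_{KSY}$ have
the blocks $\mu(s|y)\sum_{s'\ni y}q(s')\rho_{y|s'}$. Expanding the logarithms
gives
\[
D(\omega_{KY}\|\rho_K\otimes\mu_Y)=2-H(Y|KS)-D(\omega\|\omega').
\]
The average over $x$ of the left side is at least $I(XK;Y)$. Thus
\eqref{eq:defect} holds with $\df=H(Y|KS)+D(\omega\|\omega')$.

In the limit family, Pinsker's inequality gives $\omega=\omega'$, so
$\rho_{y|s}$ does not depend on $s\ni y$. By the guessing bound, the four states
$\rho_{y|s}$, $y\in s$, are mutually orthogonal. Their support projections
$\hat\Pi_y$ therefore commute with $\rho$ and satisfy
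$\sum_{y\in s}\hat\Pi_y=\one$ for every $s$.

Every set $\{\Pi_{P,P'},\Pi_{P,-P'},\Pi_{-P,P''},\Pi_{-P,-P''}\}$ is a state of
the channel. So the reflection
$\hat P=2(\hat\Pi_{P,P'}+\hat\Pi_{P,-P'})-\one$ does not depend on $P'$, and
$\widehat{-P}=-\hat P$. The state $\{\Pi_{\pm P,\pm P'}\}$ shows that
$\widehat{PP'}=\hat P\hat P'=\hat P'\hat P$.

Let $\mathsf X_i$ and $\mathsf Z_i$ be the Pauli operators on qubit $i$. The
hatted operators of different qubits commute. For $i\ne j$, the magic-square
identity \cite{Mermin},
\[
(\mathsf X_i\mathsf X_j)(\mathsf Z_i\mathsf Z_j)
=-(\mathsf X_i\mathsf Z_j)(\mathsf Z_i\mathsf X_j),
\]
involves only products of commuting pairs. It therefore holds for the hatted
operators, and gives
$\hat{\mathsf X}_j\hat{\mathsf Z}_j=-\hat{\mathsf Z}_j\hat{\mathsf X}_j$. These
are the relations of $\nu$ qubits, so every solution has dimension at least
$2^\nu$. Hence $\inE=\nu$.

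\subsubsection{Reusing Entanglement}
For a block of $t$ uses of $\mathcal P_\nu$, let Alice and Bob share $\nu+2t-2$
ebits. In each use, Alice measures her first $\nu$ qubits with the projections
in $s$ and sends the outcome $y$. She then maps the range of $y$ onto $\nu-2$
qubits, by an isometry that depends only on $y$.

The Kraus operator of the whole block depends only on $y^t$, and it is a partial
isometry of rank $2^{\nu-2}$. Given $Y^t$, Bob's share $K$ therefore has entropy
$\nu-2$, so $I(K;Y^t)=2t$. Apply Theorem~\ref{thm:shor} to the virtual channel
formed by one block. The resulting codes are causal, and they achieve rate $2$
with $2+(\nu-2)/t$ ebits per use. Letting $t\to\infty$ gives
$\Ec(\mathcal P_\nu)\le2$. \qed

\end{document}
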